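# On Bounded Eigenfunctions and Surrogate Kernels in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a bandit problem whose objective lies in the reproducing kernel Hilbert space (RKHS) of a kernel $k$. Many guarantees for this problem assume that the Mercer eigenfunctions of $k$ are uniformly bounded, which is hard to verify and can fail. A learner, however, may replace $k$ with any larger kernel. We determine when a larger kernel satisfies the assumption with a prescribed polynomial or exponential eigendecay. For polynomial eigendecay, this happens exactly when the RKHS satisfies a classical sup-norm interpolation inequality, and the bound on the eigenfunctions can be any number above $1$. Matérn kernels on Lipschitz domains qualify with no loss in eigendecay. The squared exponential kernel on a cube loses half of its exponent. If one coordinate may be added to the domain, every continuous kernel has such a surrogate with the same maximal information gain, up to a constant factor, at all horizons. The main tool is a theorem that encloses an arbitrary continuous orthonormal system in a uniformly bounded one of optimal size.

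***Keywords—*** Information gain, Mercer eigenfunctions, bounded orthonormal systems, Christoffel function, kernel bandits.

## 1 Introduction

Regret bounds for Gaussian process (GP) bandits are usually expressed through the maximal information gain $\gamma_T$ (Srinivas et al., 2010). Vakili et al. (2021) bounded $\gamma_T$ by the decay of the Mercer eigenvalues $\lambda_m$. They obtained $\tilde O(T^{1/\beta_p})$ when $\lambda_m=O(m^{-\beta_p})$, and $O(\log^{1+1/\beta_e}T)$ when $\lambda_m=O(\exp(-cm^{\beta_e}))$. Their hypothesis, inherited by much later work, is that all eigenfunctions are bounded by one constant $\psi$.

This hypothesis is fragile, whereas the conclusions are monotone in the kernel. If $k'-k$ is positive semidefinite, then $\gamma_T(k)\le\gamma_T(k')$, and the RKHS unit ball of $k'$ contains that of $k$. It is therefore enough for the hypothesis to hold for a *surrogate* $k'$. We ask which kernels have such a surrogate, and what it costs.

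### 1.1 Existing Results on the Assumption

Smoothness of a kernel does not imply that its eigenfunctions are bounded (Zhou, 2002). Janz et al. (2026) point out that the assumption has not been verified for the Matérn or squared exponential (SE) kernels. They bypass it and find the exact order of $\gamma_T$ for three families of stationary kernels, which include these two.

In regression, Mendelson and Neeman (2010) showed that bounded eigenfunctions and polynomial eigendecay imply

$$\|f\|_\infty\le C\,\|f\|_{H_k}^{1/\beta_p}\,\|f\|_{L^2}^{1-1/\beta_p}\qquad(f\in H_k).\tag{1}$$

Steinwart et al. (2009) adopted (1) as a weaker hypothesis. To our knowledge, no converse to this implication is known.

### 1.2 Contribution

We prove a converse to this implication and to the information gain bounds. Table 1 summarizes them.

| Eigendecay of the surrogate | Exists on $(\mathcal X,\mu)$ if and only if | Exists on $\mathcal X\times[0,1]$ if and only if |
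|---|---|---|
| Polynomial, $\beta_p>1$ | inequality (1) holds | $\gamma_T=O(T^{1/\beta_p})$ |
| Exponential, $\beta_e>0$ | $\mathcal N(s)=O(\log^{1/\beta_e}(1/s))$ | $\gamma_T=O(\log^{1+1/\beta_e}T)$ |

*Table 1: Existence of a surrogate whose eigenfunctions are bounded by any given $\psi>1$. The function $\mathcal N$ is defined in (2).*

The middle column rests on Theorem 1, our main technical result, which concerns arbitrary continuous orthonormal systems and has no logarithmic loss. The last column follows from Theorem 3. That theorem also determines $\gamma_T$ up to constant factors for every continuous kernel, without stationarity, smoothness or a regular rate of decay.

### 1.3 Other Related Work

Janz et al. (2026) majorize a kernel, separately at each scale, by a low-rank kernel plus a small one. For entire kernels they do so with Chebyshev polynomials. Takhanov (2026) relates Kolmogorov widths to the worst eigendecay over all measures. Neither work characterizes the existence of a bounded surrogate.

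Ovsepian and Pełczyński (1975) constructed uniformly bounded orthonormal systems with a prescribed infinite-dimensional span, without the control on initial segments that eigendecay requires. Marzo and Ortega-Cerdà (2014) found large bounded systems inside spaces of spherical polynomials. Dai et al. (2026) study the choice of a basis inside an arbitrary subspace, where a logarithmic loss is unavoidable. We instead enlarge the subspace by a constant factor.

Our proofs use the theorem of Marcus et al. (2015), with repeated halving as in Nitzan et al. (2016), and the solution of Olevskii's problem by Liehr et al. (2026). Approximating and then iterating on the error is familiar from Haagerup and Musat (2007) and Lyubarskii and Vershynin (2010). The cosine-squared density in Lemma 1 is the classical minimizer of Fisher information on an interval. Smirnov and Vershynin (2026) use Fisher information on a cube in discrepancy theory.

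Section 2 gives the definitions. Section 3 treats the original domain, Section 4 the enlarged domain, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

Throughout, $\mathcal X\subset\mathbb R^d$ is compact and $\mu$ is a non-atomic probability measure with support $\mathcal X$. Orthogonality refers to $L^2(\mu)$ unless stated otherwise. We write $A\preceq B$ when $B-A$ is positive semidefinite, for matrices, operators and kernels.

### 2.1 The Information Gain

Let $k\ne0$ be a continuous positive semidefinite kernel with RKHS $H_k$, and let $\bar k=\max_xk(x,x)$. For a noise variance $\tau>0$,

$$\gamma_T(k)=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+\tau^{-1}[k(x_i,x_j)]_{i,j\le T}\big).$$

Write the Mercer expansion as $k(x,x')=\sum_m\lambda_m\phi_m(x)\phi_m(x')$, with $\lambda_1\ge\lambda_2\ge\dots>0$. For $s>0$, define

$$\mathcal N(s)=\sup_{0\neq f\in H_k}\frac{\|f\|_\infty^2}{\|f\|_{L^2}^2+s\|f\|_{H_k}^2}=\max_x\sum_m\frac{\lambda_m}{\lambda_m+s}\,\phi_m(x)^2.\tag{2}$$

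The equality is the Cauchy–Schwarz inequality in the Mercer basis.

### 2.2 Surrogate Kernels

**Definition 1.** A kernel $k'$ is *$\psi$-bounded* if $k'(x,x')=\sum_i\lambda_i'b_i(x)b_i(x')$, where the $\lambda'_i\ge0$ are non-increasing and summable, and the $b_i$ are continuous and orthonormal with $|b_i|\le\psi$. It is a *$\psi$-bounded surrogate* for $k$ if also $k\preceq k'$.

A $\psi$-bounded kernel satisfies Assumption 1 of Vakili et al. (2021). Following them, we say that it has *polynomial eigendecay* $\beta_p>1$ if $\lambda'_i=O(i^{-\beta_p})$. It has *exponential eigendecay* $\beta_e>0$ if $\lambda_i'=O(\exp(-ci^{\beta_e}))$ for some $c>0$.

## 3 Surrogates on the Original Domain

### 3.1 Enclosing an Orthonormal System in a Bounded One

Let $V$ be a finite-dimensional space of continuous functions with orthonormal basis $(v_i)$. Put

$$\chi(V)=\max_x\sum_iv_i(x)^2=\max\{\|g\|_\infty^2:\ g\in V,\ \|g\|_{L^2}\le1\}.$$

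This is the maximum of the inverse Christoffel function. It is monotone in $V$, subadditive over orthogonal sums, and at least $\dim V$. If $V$ lies in the span of $D$ orthonormal functions bounded by $\psi$, then $D\ge\chi(V)/\psi^2$. This turns out to be the only obstruction, even for a whole chain of subspaces.

**Theorem 1 (Bounded enclosure).** *For every $\psi>1$ there is $C_\psi$, depending only on $\psi$, with the following property. Let $\phi_1,\phi_2,\dots$ be any finite or infinite orthonormal sequence of continuous functions, and let $\chi_n=\max_x\sum_{m\le n}\phi_m(x)^2$. Then there is an orthonormal sequence of continuous functions $b_i$ with $|b_i|\le\psi$ and*

$$\phi_n\in\operatorname{span}\{b_i:\ i\le C_\psi\chi_n\}\qquad\text{for every }n.$$

The order of $C_\psi\chi_n$ is optimal for every system and every $n$. The value $\psi=1$ is impossible on a connected domain, since it forces each $b_i$ to be constant. Enlarging the span is also necessary. The linear functions on the unit sphere of $\mathbb R^n$ have $\chi=n$, yet each one of unit $L^2$ norm has supremum $\sqrt n$.

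*Proof Sketch.* We show that one random matrix $U$ flattens all admissible rows of functions $e$ at once: $eU$ is close to a row of bounded functions that obeys prescribed orthogonality relations. This uniformity allows a Newton iteration, which produces bounded functions reproducing a given subspace exactly. We apply it along the chain, keeping each new error orthogonal to the large directions of the previous errors. Finally, we add oscillating functions that make the system orthonormal. They are spread over many later scales, so that $\chi$ stays controlled and the construction can continue. The details are in Appendix A.

### 3.2 Construction of the Surrogate

**Theorem 2.** *Let $\psi>1$.*

*(a) If $\int_0^1\mathcal N(s)\,ds<\infty$, then $k$ has a $\psi$-bounded surrogate with $\#\{i:\lambda_i'>s\}\le2C_\psi\mathcal N(s)$ for all $s>0$.*

*(b) Every $\psi$-bounded surrogate for $k$ satisfies $\sum_i\lambda_i'/(\lambda_i'+s)\ge\psi^{-2}\mathcal N(s)$ for all $s>0$.*

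### 3.3 Conditions on the Eigendecay of the Surrogate

The two parts of Theorem 2 match for both standard eigendecay profiles.

**Corollary 1.** *Let $\psi>1$. The kernel $k$ has a $\psi$-bounded surrogate with polynomial eigendecay $\beta_p$ if and only if (1) holds. It has one with exponential eigendecay $\beta_e$ if and only if $\mathcal N(s)=O(\log^{1/\beta_e}(1/s))$ as $s\to0$.*

**Remark 1.** Let $\mu$ be normalized Lebesgue measure. On the closure of any bounded Lipschitz domain, the Matérn-$\nu$ kernel has a $\psi$-bounded surrogate with $\beta_p=(2\nu+d)/d$, the exponent of its own eigenvalues. For the SE kernel on $[0,1]^d$, the largest exponent available to a surrogate is $\beta_e=1/(2d)$, although its own eigenvalues decay with exponent $1/d$.

Theorem 2, Corollary 1 and Remark 1 are proved in Appendix B.

## 4 Surrogates with the Same Information Gain

The loss for the SE kernel depends on the choice of $(\mathcal X,\mu)$, while $\gamma_T$ involves no measure. An *extended surrogate* for $k$ is a $\psi$-bounded kernel on $\mathcal X\times[0,1]$, with respect to $\mu\otimes\mathrm{Leb}$, whose restriction to $\mathcal X\times\{0\}$ dominates $k$.

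**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $\psi>1$, every continuous kernel $k$ has an extended surrogate $k'$ such that, for all $T\in\mathbb N$ and $\tau>0$,*

$$\gamma_T(k)\le\gamma_T(k')\le\frac12\sum_i\log\Big(1+\frac{\psi^2T\lambda_i'}{\tau}\Big)\le C\psi^2\Big(1+\frac{\bar k}{\tau}\Big)\gamma_T(k).\tag{3}$$

*Here $\gamma_T(k')$ is taken over all of $\mathcal X\times[0,1]$.*

The eigenvalues $\lambda_i'$ are given explicitly in terms of Kolmogorov widths in (9). Thus (3) is a two-sided formula for $\gamma_T(k)$, with absolute constants when $\tau\ge\bar k$ and $\psi\le2$.

**Corollary 2.** *Fix $\tau>0$ and $\psi>1$. The kernel $k$ has an extended surrogate with polynomial eigendecay $\beta_p$ if and only if $\gamma_T(k)=O(T^{1/\beta_p})$. It has one with exponential eigendecay $\beta_e$ if and only if $\gamma_T(k)=O(\log^{1+1/\beta_e}T)$.*

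Both statements are proved in Appendix C.

These results have two consequences for regret in the frequentist setting. First, $\|f\|_{H_{k'}}\le\|f\|_{H_k}$ for a surrogate $k'$. Hence a guarantee proved for all $\psi$-bounded kernels with eigendecay $\beta_p$ applies to every RKHS satisfying (1), provided the algorithm is run with $k'$. Extended surrogates serve in the same way for guarantees that allow the action set to be a subset of the domain.

Second, the hypothesis of Vakili et al. (2021) is necessary for their regret rate, up to passing to a surrogate. Ma and Scarlett (2026) proved that, under Gaussian noise, every non-constant continuous kernel on a compact domain has minimax regret $\Omega(\sqrt{T\gamma_T/\log T})$. If that regret is $\tilde O(T^{(\beta_p+1)/(2\beta_p)})$, then $\gamma_T=\tilde O(T^{1/\beta_p})$. By (11), the extended surrogate then has $\lambda_i'=\tilde O(i^{-\beta_p})$.

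## 5 Conclusion

Up to enlarging the kernel, bounded eigenfunctions with polynomial eigendecay are equivalent to the interpolation inequality (1). Up to enlarging the domain as well, bounded eigenfunctions cost only a constant factor in information gain.

These are existence results. The surrogates are continuous, but we do not show that they are smooth or efficiently computable. We also make no claim that the eigenfunctions of $k$ itself are bounded.

## References

- H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 1981.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- F. Dai, J. Ran and V. Temlyakov. Basis selection, universal sampling discretization, and sampling recovery. arXiv:2611.10402, 2026.
- U. Haagerup and M. Musat. On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.*, 2007.
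- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- D. Janz, A. Akhavan and A. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
- L. Liehr, M. Taylor and P. Yu. Grothendieck's theorem for Bessel sequences. arXiv:2608.12280, 2026.
- Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.
- C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- A. Marcus, D. Spielman and N. Srivastava. Interlacing families II. *Ann. of Math.*, 2015.
- J. Marzo and J. Ortega-Cerdà. Uniformly bounded orthonormal polynomials on the sphere. arXiv:1405.5417, 2014.
- S. Mendelson and J. Neeman. Regularization in kernel learning. *Ann. Statist.*, 2010.
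- S. Nitzan, A. Olevskii and A. Ulanovskii. Exponential frames on unbounded sets. *Proc. AMS*, 2016.
- R. Ovsepian and A. Pełczyński. On the existence of a fundamental total and bounded biorthogonal sequence in every separable Banach space, and related constructions of uniformly bounded orthonormal systems in $L^2$. *Studia Math.*, 1975.
- G. Smirnov and R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting. *ICML*, 2010.
- I. Steinwart, D. Hush and C. Scovel. Optimal rates for regularized least squares regression. *COLT*, 2009.
- R. Takhanov. On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139, 2026.
- S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
- D.-X. Zhou. The covering number in learning theory. *J. Complexity*, 2002.

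## Appendix A (Proof of Theorem 1)

A *system* of length $n$ is a row $e=(e_1,\dots,e_n)$ of bounded measurable functions. We view it as an operator $\mathbb R^n\to L^2(\mu)$ with adjoint $e^*$. Thus $e^*e$ is its Gram matrix and $ee^*$ has kernel $e(x)e(x')^\top$.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\rm HS}$ for the operator, nuclear and Hilbert–Schmidt norms. The Euclidean norm is $|\cdot|$, and $|\cdot|_\infty$ is the supremum of the absolute entries of a matrix or system. For $M\in\mathbb N$, put

$$\|e\|_M=\max\big\{\|e\|,\ M^{-1/2}\operatorname{ess\,sup}_x|e(x)|\big\}.$$

The spaces $F,V,W$ below are finite-dimensional spaces of continuous functions, and $P_V$ is the orthogonal projection onto $V$. We often use

$$\|eB\|_M\le\|e\|_M\|B\|,\qquad |(P_Ve)(x)|\le\chi(V)^{1/2}\|e\|.$$

The letter $C$ denotes absolute constants. Besides standard Gaussian inequalities and Lyapunov's convexity theorem, we use the following results.

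- **F1** (Marcus et al., 2015). If $\sum_lz_lz_l^\top=I$ and $|z_l|^2\le\delta$, the indices split into two parts, each with sum at most $(2^{-1/2}+\delta^{1/2})^2I$.
- **F2** (Liehr et al., 2026). Every real $N\times N$ matrix $0\preceq A\preceq I$ is a convex combination of matrices $zz^\top$ with $z\in[-1,1]^N$.
- **F3** (Caffarelli, 2000). A probability measure with a log-concave density relative to the standard Gaussian is the image of that Gaussian under a $1$-Lipschitz gradient of a convex function.
- **F4** (Araki and Yamagami, 1981). The map $Y\mapsto(Y^\top Y)^{1/2}$ is $\sqrt2$-Lipschitz for $\|\cdot\|_{\rm HS}$.
- **F5** (Hoffman, 1952). The polytope $\{y\in[-a,a]^N:Qy=z\}$ is Hausdorff-Lipschitz in $z$ wherever it is non-empty. Consequently, its nearest point to $y_0$ is continuous in $(y_0,z)$.

### A.1 Flattening in Finite Dimensions

**Lemma 1.** *Let $S\subset\mathbb R^L$ be a subspace, $\xi$ a standard Gaussian vector in $S$, and $\epsilon>0$. There is a map $\Theta:S\to S\cap[-\pi/\epsilon,\pi/\epsilon]^L$ such that $\mathrm{id}-\Theta$ is $1$-Lipschitz and $\mathbb E\langle a,\xi-\Theta(\xi)\rangle^2\le\epsilon^2|a|^2$ for all $a$.*

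*Proof.* Let $q(t)=\cos^2(\epsilon t/2)\mathbf 1\{|t|<\pi/\epsilon\}$ and $v=-\log q$. Where $q>0$, the function $v''=\frac{\epsilon^2}2\sec^2(\epsilon t/2)$ increases with $|t|$, and $\int v''q/\int q=\epsilon^2$.

Let $y\in S$ have density proportional to $e^{-|y|^2/2}\prod_lq(y_l)$. It has mean zero. By Prékopa's theorem, each coordinate $y_l$ that does not vanish on $S$ has density $q$ times an even log-concave function. That function is non-increasing in $|t|$, so Chebyshev's association inequality gives $\mathbb Ev''(y_l)\le\epsilon^2$.

The density of $y$ has a locally Lipschitz gradient and Gaussian decay. Integration by parts therefore shows that its Fisher information matrix is

$$I_S+P_S\operatorname{diag}(\mathbb Ev''(y_l))P_S\preceq(1+\epsilon^2)I_S.$$

By the Cramér–Rao inequality, $\operatorname{Cov}y\succeq(1-\epsilon^2)I_S$.

Let $\Theta$ transport $\xi$ to $y$ as in F3. Its Jacobian $J$ is symmetric with $0\preceq J\preceq I_S$, so $\mathrm{id}-\Theta$ is $1$-Lipschitz. The Gaussian Poincaré inequality gives

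$$\operatorname{Cov}\Theta(\xi)+\operatorname{Cov}(\xi-\Theta(\xi))\preceq\mathbb E[J^2+(I_S-J)^2]\preceq I_S,$$

which proves the claim. ∎

For $\eta\in(0,1)$, set $\epsilon=\eta^2/164$. An $n\times N$ matrix $U$ *$\eta$-flattens* a subspace $S\subset\mathbb R^L$ if the following holds. For every $L\times n$ matrix $B$ with columns in $S$, there is an $L\times N$ matrix $c$ with columns in $S$ such that

$$|c|_\infty\le\pi\epsilon^{-2}N^{-1/2}\|B\|,\qquad\|c-BU\|\le\eta\|B\|.$$

**Lemma 2.** *Let $n,L\le\epsilon^2N$, let $S\subset\mathbb R^L$ be fixed, and let $G$ be a standard Gaussian $n\times N$ matrix. Then $N^{-1/2}G$ $\eta$-flattens $S$ with probability at least $1-e^{-\eta^2N/8}$.*

*Proof.* We work in the space of $L\times N$ matrices with columns in $S$. Let $\mathcal K$ consist of those with $|c|_\infty\le\pi/\epsilon$, and let $\sigma$ be its support function. Put

$$\mathcal Y=\{Y:\ \|Y\|_1\le1,\ \sigma(Y)\le\epsilon\sqrt N\}.$$

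Let $\Gamma$ be standard Gaussian in this space. Applying Lemma 1 to each column gives $\Gamma=c+R$ with $c\in\mathcal K$. For a unit vector $a$, the quantity $|a^\top R|$ is $1$-Lipschitz in $\Gamma$ and has mean at most $\epsilon\sqrt N$. A $\frac12$-net of size $5^L$ yields $\mathbb E\|R\|\le2(\epsilon\sqrt N+\sqrt{2L\log5})\le6\epsilon\sqrt N$. Hence

$$\mathbb E\sup_{\mathcal Y}\langle Y,\Gamma\rangle\le7\epsilon\sqrt N.\tag{4}$$

Let $Z=\sup_{\mathcal Y}\|YG^\top\|_1$ and $A_Y=(Y^\top Y)^{1/2}$. For $Y\in\mathcal Y$,

$$\|YG^\top\|_1^2=\|A_YG^\top\|_1^2\le\operatorname{tr}(A_Y)\operatorname{tr}(GA_YG^\top)\le n+\langle A_Y,G^\top G-nI\rangle.$$

Take an independent copy $G'$ of $G$. Jensen's inequality and the rotation $(G\pm G')/\sqrt2$ give

$$\mathbb EZ^2\le n+\mathbb E\sup_{\mathcal Y}\langle A_Y,G^\top G-G'^\top G'\rangle=n+2\,\mathbb E\sup_{\mathcal Y}\langle GA_Y,G'\rangle.$$

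By F4, $\|GA_Y-GA_{Y'}\|_{\rm HS}\le\sqrt2\|G\|\|Y-Y'\|_{\rm HS}$. Apply the Sudakov–Fernique inequality conditionally on $G$. With (4) and $\mathbb E\|G\|\le2\sqrt N$, it gives

$$\mathbb EZ^2\le n+28\sqrt2\,\epsilon N\le41\epsilon N=\eta^2N/4.$$

Since $Z$ is $1$-Lipschitz in $G$, we have $Z\le\eta\sqrt N$ with the stated probability. On this event, homogeneity gives, for all $Y$ and all $\|B\|\le1$,

$$\langle Y,BG\rangle\le\|YG^\top\|_1\le\eta\sqrt N\|Y\|_1+(\eta/\epsilon)\sigma(Y).$$

The right side is the support function of $\{\|R\|\le\eta\sqrt N\}+(\eta/\epsilon)\mathcal K$. So $BG$ lies in that set. ∎

### A.2 Flattening Systems of Functions

For a sequence $\omega=(x_1,\dots,x_L)$, let $e_\omega$ be the matrix with rows $e(x_l)$. Suppose that $\omega$ is random with $\mathbb E\sum_l\delta_{x_l}\le\kappa M\mu$, and that $B$ is a random matrix with rows $B_1,\dots,B_L$. Define the system $\mathcal AB$ by

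$$\int g\,\mathcal AB\,d\mu=M^{-1}\,\mathbb E\sum_lg(x_l)B_l\qquad(g\in L^2).$$

If every row of $B$ is bounded by $t$ in some norm, then $(\mathcal AB)(x)$ is bounded by $\kappa t$ in that norm almost everywhere. By Cauchy–Schwarz,

$$\|\mathcal AB\|^2\le\kappa M^{-1}\|\mathbb EB^\top B\|.\tag{5}$$

**Lemma 3.** *Let $\chi(F)\le M$. There is a random sequence $\omega$, of length at most $CM$ and with $\kappa\le C$, that has the following property. Every system $e\perp F$ equals $\mathcal AB$ for some $B=B(\omega)$ with $\|B\|\le C\sqrt M\|e\|_M$ and with columns in $S_\omega=\{g_\omega:g\in F\}^\perp$.*

*Proof.* Let $f$ be an orthonormal basis of $F$. The sequence $\omega$ consists of two independent parts, $\omega_1$ and $\omega_2$. The first consists of $M$ independent samples from $\mu$.

*The second part.* Draw $400M2^p$ independent samples. For large $p$, they satisfy $\sum f(x_l)^\top f(x_l)\succeq196M2^pI$ with probability at least $3/4$.

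Suppose such a sum is at least $a^2MI$ with $a\ge5$. Normalizing it and applying F1 splits it into two sums, each at least

$$\tfrac12(a^2-2\sqrt2a-2)MI\succeq\tfrac12(a-5)^2MI.$$

By induction, after $j\le p$ rounds of splitting we may take $a=14\cdot2^{(p-j)/2}-13$. After $p$ rounds there are $2^p$ parts, each with sum at least $MI$.

Choose one part uniformly. Condition on the initial event and on this part having at most $1600M$ points, which together have probability at least $1/2$. The resulting sequence $\omega_2$ has $f_{\omega_2}^\top f_{\omega_2}\succeq MI$ and $\kappa\le800$.

*Representation on the first part.* Let $e$ be any system with $\|e\|_M\le1$, not necessarily orthogonal to $F$. Put $\Phi=(e,f)$ and write $e=\Phi J$, where $J$ selects the first block. Let $\Sigma=M^{-1}\Phi_{\omega_1}^\top\Phi_{\omega_1}$. Since $|\Phi(x)|^2\le2M$ and $\Phi^*\Phi\preceq2I$,

$$\mathbb E[\Sigma\mid x_l]\preceq4I,\qquad\mathbb E\Sigma^2\preceq8I.$$

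Set $\Pi=\Sigma(32I+\Sigma)^{-1}$ and $B_0=\Phi_{\omega_1}(I-\Pi)J$. Then $\|B_0\|\le3\sqrt M$ and $\|f_{\omega_1}^\top B_0\|\le32M$.

The error is $e-\mathcal AB_0=\mathcal A(\Phi_{\omega_1}\Pi J)$. Its value at $x$ is $\Phi(x)\,\mathbb E[\Pi\mid x_1=x]\,J$, which has norm at most $\sqrt{2M}/8$. By (5) with $\kappa=1$, its squared operator norm is at most $\|\mathbb E\Pi\Sigma\Pi\|\le\|\mathbb E\Sigma^2\|/32\le1/4$. Thus $\|e-\mathcal AB_0\|_M\le1/2$.

Iterating on the error and summing gives $B_1(\omega_1)$ with $\mathcal AB_1=e$ and $\|B_1\|\le6\sqrt M$. The matrix $\Delta=f_{\omega_1}^\top B_1$ has norm at most $64M$.

*Correction on the second part.* If $e\perp F$, then $\mathbb E\Delta=Mf^*e=0$. Put

$$B_2=-f_{\omega_2}(f_{\omega_2}^\top f_{\omega_2})^{-1}\Delta.$$

Then $\|B_2\|\le64\sqrt M$, and $\mathcal AB_2=0$ by independence. Stacking $B_1$ and $B_2$ gives $B$ with $f_\omega^\top B=0$. ∎

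**Lemma 4.** *For each $\eta\in(0,1)$ there is an integer $C_\eta$ with the following property. Let $\chi(F)\le M$, $n\le M$ and $N=C_\eta M$. There is an $n\times N$ matrix $U$ with $\|UU^\top-I\|\le\eta$ such that every system $e\perp F$ of length $n$ admits a system $c\perp F$ with*

$$|c|_\infty\le\|e\|_M,\qquad\|c-eU\|_M\le\eta\|e\|_M.$$

*Proof.* Let $\eta'$ be a small absolute multiple of $\eta$, and take $\omega$ from Lemma 3. Call $\omega$ *bad* if $U$ does not $\eta'$-flatten $S_\omega$. For large $C_\eta$, Lemma 2, Fubini's theorem, Markov's inequality and the usual singular value bounds give a realization $U=N^{-1/2}G$ such that:

- $\|UU^\top-I\|\le\eta$;
- $U$ $\eta'$-flattens $\mathbb R^1$;
- $\omega$ is bad with probability at most $\beta=4e^{-\eta'^2N/8}$.

Fix this $U$. Let $\|e\|_M\le1$, and write $e=\mathcal AB$ as in Lemma 3. For good $\omega$, let $c(\omega)$ be the flattening of $B$. For bad $\omega$, flatten each row of $B$ separately. Taking solutions of least Hilbert–Schmidt norm makes these choices measurable. For large $C_\eta$, the system $c^0=\mathcal Ac(\omega)$ has $|c^0|_\infty\le1/2$.

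Let $E=c(\omega)-BU$. Its rows always have norm at most $C\eta'\sqrt M$. Its operator norm is at most $C\eta'\sqrt M$ for good $\omega$, and at most $CM$ for bad $\omega$. Therefore

$$\|c^0-eU\|_M=\|\mathcal AE\|_M\le C(\eta'+\sqrt{\beta M}).$$

With $f$ as before, $f^*c^0=M^{-1}\mathbb E[\mathbf 1_{\rm bad}f_\omega^\top E]$ has norm at most $C\beta M$. Passing to $c=c^0-P_Fc^0$ thus changes both $\|\cdot\|_M$ and $|\cdot|_\infty$ by at most $C\beta M^{3/2}$. Finally, $\beta M^{3/2}\to0$ as $C_\eta\to\infty$, uniformly in $M\ge1$. ∎

### A.3 Exact Reproduction

**Lemma 5.** *There is an absolute integer $C_1$ with the following property. Let $\chi(W)\le M$. Let $v$ be a system in $W$ and $u$ a continuous system, with $v^*u=I$, $\|v\|\le2$ and $\|u\|_M\le1$. Then there is a continuous system $h$ of length at most $C_1M$ such that*

$$|h|_\infty\le2,\qquad hh^*=uu^*+R,\qquad0\preceq R\preceq\tfrac14I,\qquad RW=0.$$

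*Proof.* If $u$ is empty, take $h$ empty. Otherwise let $F=\{w\in W:u^*w=0\}$. Then $u\perp F$, $W=F+\operatorname{span}v$, and the length of $u$ is at most $\dim W\le M$. Apply Lemma 4 with a small absolute $\eta$, to be fixed below.

We first solve $hh^*v=u$ with $h\perp F$. Let $h_0$ be the system that Lemma 4 gives for $e=u$. Given $h_j\perp F$, put

$$r_j=u-h_jh_j^*v,\qquad e_j=r_j-\tfrac12u\,v^*r_j.$$

Both are orthogonal to $F$. Also $\|r_0\|_M\le C\eta$ and $\|e_j\|_M\le2\|r_j\|_M$. The matrix $v^*r_j$ is symmetric, so

$$e_j+u\,e_j^*v=r_j.\tag{6}$$

Let $c_j$ be the system that Lemma 4 gives for $e_j$, and set $h_{j+1}=h_j+c_j$. Then

$$r_{j+1}=r_j-c_jh_j^*v-h_jc_j^*v-c_jc_j^*v.$$

Suppose that $\|r_i\|_M\le2^{-i}\|r_0\|_M$ for $i\le j$. Then $\|h_j-uU\|_M\le C\eta$. Up to errors of $\|\cdot\|_M$-norm at most $C\eta\|r_j\|_M$, the three subtracted terms equal $e_j$, $ue_j^*v$ and $0$. By (6), $\|r_{j+1}\|_M\le\frac12\|r_j\|_M$ once $\eta$ is small enough.

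Hence $h_j$ converges uniformly to a system $h\perp F$ with $hh^*v=u$ and $\|h-uU\|\le C\eta$. For small $\eta$, also $|h|_\infty\le3/2$.

Put $Q=v^*h$, so that $hQ^\top=u$ and $QQ^\top=I$. The system

$$y=h-uQ=(I-uv^*)(h-uU)$$

satisfies $yQ^\top=0$ and $y\perp W$, and $\|y\|\le1/4$ for small $\eta$.

It remains to obtain continuity. The polytope $\{z:|z|_\infty\le3/2,\ zQ^\top=u(x)\}$ contains $h(x)$ almost everywhere. Since $u$ is continuous and $\mu$ has full support, it is non-empty for every $x$. Approximate $h$ in $L^2$ by a continuous system, and project pointwise onto this polytope. By F5 the result $\tilde h$ is continuous, and it is no farther from $h$.

Let $\tilde y=(I-P_W)(\tilde h-uQ)$, so that $\tilde yQ^\top=0$ and $\tilde y\perp W$. As $\tilde h\to h$ in $L^2$, the subtracted projection tends to zero uniformly. For a close enough approximation, $uQ+\tilde y$ has all the required properties, with $R=\tilde y\tilde y^*$. ∎

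**Lemma 6.** *Let $M\geq1$ and $\Lambda>228C_1$ be integers. Let $V_0\subset\dots\subset V_J$ satisfy $\chi(V_j)\le M_j:=M\Lambda^j$ for $1\le j\le J$. There are continuous systems $h_j$ of length at most $57C_1M_j$, with $|h_j|_\infty\le2$, such that for $0\le j\le J$,*

$$S_j:=P_{V_0}+\sum_{i=1}^jh_ih_i^*=P_{V_j}+R_j,\qquad0\preceq R_j\preceq\tfrac12(I-P_{V_j}).$$

*Proof.* The case $j=0$ is trivial. Assume the claim up to $j$. The kernel of $S_j$ satisfies

$$S_j(x,x)\le\chi(V_0)+228C_1\sum_{i=1}^jM_i\le2M_{j+1}.$$

Let $A=I-S_j$. Choose a basis $v$ of $V_{j+1}\ominus V_j$ with $v^*Av=I$, and put $u=Av=v-S_jv$. Then $\|v\|\le\sqrt2$ and $\|u\|\le1$. Since $S_j^2\preceq S_j$,

$$|u(x)|^2\le2\big(\chi(V_{j+1})^{1/2}+S_j(x,x)^{1/2}\big)^2\le12M_{j+1}.$$

For $g\in L^2$, we have $\langle g,(A-uu^*)g\rangle=\min_a\langle g-va,A(g-va)\rangle$. This lies between $\frac12\operatorname{dist}(g,V_{j+1})^2$ and $\operatorname{dist}(g,V_{j+1})^2$. Hence

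$$S_j+uu^*=P_{V_{j+1}}+R',\qquad0\preceq R'\preceq\tfrac12(I-P_{V_{j+1}}).$$

The operator $R'$ has finite rank and a continuous kernel with $R'(x,x)\le14M_{j+1}$. Let $E$ be spanned by its eigenfunctions with eigenvalues above $1/4$. Then $\chi(E)\le56M_{j+1}$.

Apply Lemma 5 to $u,v$ and $W=V_{j+1}\oplus E$, with parameter $57M_{j+1}$. This gives $h_{j+1}$ and $R_{j+1}=R'+R$. Both summands vanish on $V_{j+1}$ and preserve $E$. On $E$ we have $R=0$, and on $E^\perp$ each summand has norm at most $1/4$. Thus $\|R_{j+1}\|\le1/2$. ∎

### A.4 Completion to an Orthonormal Sequence

**Lemma 7.** *Given a matrix $0\preceq A\preceq I$, a space $V$ and $\epsilon>0$, there is a continuous system $\zeta\perp V$ with $\zeta^*\zeta=A$ and $|\zeta|_\infty\le1+\epsilon$.*

*Proof.* Write $A=\sum_sp_sz_sz_s^\top$ with $p_s>0$, as in F2. Each $z_s$ lies in the range of $A$. By Lyapunov's theorem, $\mathcal X$ splits into sets $\mathcal X_{s,\pm}$, each carrying the fraction $p_s/2$ of the integral of every function in $V+\mathbb R1$. The system equal to $\pm z_s^\top$ on $\mathcal X_{s,\pm}$ is orthogonal to $V$ and has Gram matrix $A$.

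Approximate it in $L^2$ by a continuous system with values in $\operatorname{range}(A)\cap[-1,1]^N$. Subtract the projection onto $V$, and restore the Gram matrix by a linear map on $\operatorname{range}(A)$. Both corrections tend to zero uniformly as the approximation improves. ∎

*Proof of Theorem 1.* Choose $\epsilon\in(0,1/4]$ with $\epsilon+(1+\epsilon)(1+2\epsilon)\le\psi$. Put $\alpha_q=\epsilon q^{-2}$ for $q\ge1$, and choose $\alpha_0\in[0.9,1]$ so that $\sum_{q\ge0}\alpha_q^2=1$. The ratios

$$\rho_q=\alpha_q^2\Big/\sum_{i>q}\alpha_i^2$$

tend to zero. Fix the following integers, in order:

$$p\ge4/\epsilon^2,\qquad C_2=57C_1p,\qquad K\ge2+18\sup_q\rho_q,\qquad\Lambda>2\psi^2C_2K.$$

They depend only on $\psi$, and $\Lambda>228C_1$. Let $H_0=\{0\}$ and $H_l=\operatorname{span}\{\phi_n:\chi_n\le\Lambda^l\}$ for $l\ge1$. Then $\chi(H_l)\le\Lambda^l$.

We construct the $b_i$ in consecutive, possibly empty blocks. Block $l$ will have at most $C_2K\Lambda^l$ members, and blocks $1,\dots,l$ will span a space containing $H_l$. This proves the theorem with $C_\psi=2C_2K\Lambda$, since each $\phi_n$ lies in some $H_l$ with $\Lambda^l\le\Lambda\chi_n$.

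Suppose that blocks $1,\dots,j$ have been constructed, with span $F$. Suppose also that the spaces $V_l=F+H_l$ satisfy

$$\chi(V_l)\le K\Lambda^l\quad(l>j),\qquad\limsup_{l\to\infty}\Lambda^{-l}\chi(V_l)\le1.\tag{7}$$

This holds for $j=0$. We add finitely many blocks and then restore (7).

*The bounded part.* Choose $J>j$ such that $\chi(V_l)\le2\Lambda^l$ for all $l\ge J$. Apply Lemma 6 to $F=V_j\subset\dots\subset V_J$, with $M=K\Lambda^j$. Replace each resulting function by $p$ copies of itself divided by $\sqrt p$, which leaves the operators in that lemma unchanged. We obtain $h=(h_{j+1},\dots,h_J)$ with the required block sizes, total length $N\le2C_2K\Lambda^J$, and

$$|h|_\infty\le\epsilon,\qquad hh^*=P_{V_J\ominus F}+R,\qquad0\preceq R\preceq\tfrac12(I-P_{V_J}).$$

Let $A=I-h^*h$. Its non-zero eigenvalues lie in $[\frac12,1]$, and $h$ maps $\ker A$ into $V_J$.

*The oscillating part.* For every fixed $g\in L^2$,

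$$\|P_{V_l}g\|_\infty=o(\Lambda^{l/2})\qquad(l\to\infty).\tag{8}$$

Indeed, for $l'<l$ the left side is at most $\|P_{V_{l'}}g\|_\infty+\chi(V_l)^{1/2}\|(P_{V_l}-P_{V_{l'}})g\|_{L^2}$. The last norm is uniformly small when $l'$ is large.

Set $l_0=J$, and write $b^{(q)}=h+\sum_{i<q}\alpha_i\zeta_i$. We choose $\zeta_0,l_1,\zeta_1,l_2,\dots$ in this order. For $q\ge1$, use (8) to choose $l_q>l_{q-1}$ with

$$\psi\sqrt N+\sup_x|(P_{V_l}b^{(q)})(x)|\le\alpha_q\Lambda^{l/2}\qquad\text{for all }l>l_q.$$

For $q\ge0$, use Lemma 7 to choose $\zeta_q$ with Gram matrix $A$, orthogonal to $V_{l_q}$ and to all entries of $h,\zeta_0,\dots,\zeta_{q-1}$.

The series $b=h+\sum_q\alpha_q\zeta_q$ converges uniformly. It satisfies $|b|_\infty\le\psi$, $b\perp F$ and $b^*b=h^*h+A=I$. Its entries form blocks $j+1,\dots,J$.

*Containment.* Let $g\in V_l\ominus F$ with $j<l\le J$. By Lemma 6, both $\sum_{j<i\le l}h_ih_i^*$ and $hh^*$ fix $g$. Hence $a=h^*g$ vanishes on the blocks after $l$. Moreover $ha=g$ and $Aa=0$. Thus $\zeta_qa=0$ for every $q$, and $ba=g$.

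*Restoring (7).* Let $l_q<l\le l_{q+1}$ and $r=b-P_{V_l}b$. The new space at level $l$ is $V_l\oplus\operatorname{span}r$. We claim that

$$|r(x)|\le3\alpha_q\Lambda^{l/2}.$$

For $q\ge1$, this follows from $P_{V_l}b=P_{V_l}b^{(q)}+\alpha_qP_{V_l}\zeta_q$ and the choice of $l_q$. For $q=0$, it follows from $|r(x)|\le\psi\sqrt N+\chi(V_l)^{1/2}$ and $\psi^2N\le\Lambda^{J+1}$.

The system $r$ is the orthogonal sum of $(I-P_{V_l})b^{(q+1)}$ and $\sum_{i>q}\alpha_i\zeta_i$. Hence $r^*r\succeq(\sum_{i>q}\alpha_i^2)A$. Also, $r$ vanishes on $\ker A$. Since the non-zero eigenvalues of $A$ are at least $1/2$,

$$\chi(V_l\oplus\operatorname{span}r)\le\chi(V_l)+18\rho_q\Lambda^l\le K\Lambda^l.$$

As $l\to\infty$, we have $q\to\infty$ and $\rho_q\to0$. So (7) holds with $J$ in place of $j$, which completes the induction. ∎

## Appendix B (Proofs of Theorem 2, Corollary 1 and Remark 1)

*Proof of Theorem 2.* (a) Apply Theorem 1 to the eigenfunctions of $k$. Let $P_s$ project onto $\operatorname{span}\{\phi_m:\lambda_m>s\}$, and let $\chi(s)$ be the value of $\chi$ on this space. Then $\chi(s)$ is non-increasing, vanishes for $s\ge\lambda_1$, and is at most $2\mathcal N(s)$.

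Let $P_s'$ project onto $\operatorname{span}\{b_i:i\le C_\psi\chi(s)\}$, so that $P_s\preceq P'_s$. Let $\lambda'_i$ be the length of the interval $\{s>0:i\le C_\psi\chi(s)\}$. These numbers are non-increasing, obey the stated counting bound, and have sum at most $C_\psi\int_0^\infty\chi(s)\,ds<\infty$. They therefore define a continuous $\psi$-bounded kernel $k'$.

The integral operators of $k$ and $k'$ are $\int_0^\infty P_s\,ds\preceq\int_0^\infty P_s'\,ds$. By continuity and full support, $k\preceq k'$.

(b) The first expression in (2) can only increase when $k$ is replaced by $k'$. The second expression, evaluated for $k'$, is at most $\psi^2\sum_i\lambda_i'/(\lambda_i'+s)$. ∎

*Proof of Corollary 1.* Under the two eigendecay profiles, $\sum_i\min(1,\lambda'_i/s)$ is $O(s^{-1/\beta_p})$ and $O(\log^{1/\beta_e}(1/s))$, respectively. By Theorem 2(b), so is $\mathcal N(s)$. Conversely, both bounds are integrable at zero, and Theorem 2(a) turns each into the corresponding eigendecay.

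Since $\mathcal N(s)\le\bar k/s$, the condition $\mathcal N(s)=O(s^{-1/\beta_p})$ means that

$$\|f\|_\infty^2\le Cs^{-1/\beta_p}\big(\|f\|_{L^2}^2+s\|f\|_{H_k}^2\big)\qquad\text{for all }s>0\text{ and }f\in H_k.$$

Minimizing over $s$ shows that this is equivalent to (1). ∎

*Proof of Remark 1.* The Matérn RKHS is the Sobolev space of order $\nu+d/2$, with an equivalent norm. Inequality (1) with $1/\beta_p=d/(2\nu+d)$ is Agmon's inequality on a Lipschitz domain.

For the SE kernel with length scale $\ell$, let constants depend on $d$ and $\ell$. The unit ball of $H_k$ consists of entire functions that are uniformly bounded on each compact subset of $\mathbb C^d$. So every $f\in H_k$ is within $Ce^{-n}\|f\|_{H_k}$, uniformly on the cube, of a polynomial of degree below $n$ in each variable. The Legendre basis shows that these polynomials have $\chi=n^{2d}$. Hence

$$\|f\|_\infty\le n^d\big(\|f\|_{L^2}+Ce^{-n}\|f\|_{H_k}\big).$$

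Taking $n=\lceil\log(1/s)\rceil$ gives $\mathcal N(s)=O(\log^{2d}(1/s))$.

For the lower bound, let $L_j$ be the Legendre polynomials on $[0,1]$ with $L_j(0)=1$, and let $p=\sum_{j<n}(2j+1)L_j$. Then $p(0)=n^2$, $\|p\|_{L^2}=n$, and the monomial coefficients of $p$ are at most $C^n$ in absolute value. Put $f(x)=e^{-|x|^2/(2\ell^2)}\prod_ip(x_i)$, so that $f(0)=n^{2d}$ and $\|f\|_{L^2}\le n^d$.

The functions $e^{-|x|^2/(2\ell^2)}x^\alpha$ are orthogonal in $H_k$, with squared norms $\alpha!\,\ell^{2|\alpha|}$. Thus $\|f\|_{H_k}^2\le e^{Cn\log n}$ for $n\ge2$, and $\mathcal N(e^{-Cn\log n})\ge n^{2d}/2$. By Corollary 1, this excludes every $\beta_e>1/(2d)$. ∎

## Appendix C (Proofs of Theorem 3 and Corollary 2)

*Proof of Theorem 3.* Write $k_x=k(\cdot,x)$, and define the squared Kolmogorov widths

$$\delta_D^*=\inf_{V\subset H_k,\ \dim V\le D}\ \max_x\operatorname{dist}_{H_k}(k_x,V)^2.$$

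They decrease to zero by compactness. Put $D_0=0$ and $w_j=\delta^*_{D_j}$. While $w_j>0$, let $n_j=D_{j+1}$ be the least $D\ge2D_j+1$ with $\delta_D^*\le w_j/2$. At each step, $w_j$ at least halves and $n_j$ at least doubles.

Moreover, $\delta_D^*\ge w_j/2$ whenever $D<n_j/2$. If $n_j=2D_j+1$, this holds because $D\le D_j$. Otherwise it follows from the minimality of $n_j$.

*Bounded features.* Choose $V_j\subset H_k$ of dimension at most $D_j$ with $\operatorname{dist}(k_x,V_j)^2\le2w_j$ for all $x$. If $w_j=0$, then $\dim H_k\le D_j$ and we take $V_j=H_k$. The space $H_k$ is the orthogonal sum, in its own inner product, of

$$E_j=(V_0+\dots+V_{j+1})\ominus(V_0+\dots+V_j).$$

We identify $E_j$ with a subspace of $\mathbb R^{n_j}$. Then $|P_{E_j}k_x|^2\le2w_j$.

Kashin's theorem (Kashin, 1977; see Lyubarskii and Vershynin, 2010) provides an absolute constant $\kappa$ with the following property. For each $n$ there is an $n\times2n$ matrix $U$ with $UU^\top=I$, such that every $z\in\mathbb R^n$ equals $Ua$ for some $a$ with $|a|_\infty\le\kappa|z|/\sqrt n$. Together with F5, this gives continuous maps $a_j:\mathcal X\to[-1,1]^{2n_j}$ with

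$$P_{E_j}k_x=(2\kappa^2w_j/n_j)^{1/2}\,U_ja_j(x).$$

List the coordinates of $a_0,a_1,\dots$ as $g_1,g_2,\dots$, and set

$$\lambda_i'=4\kappa^2w_j/n_j\quad\text{for each of the }2n_j\text{ coordinates of }a_j.\tag{9}$$

This sequence is non-increasing and summable. Since $U_j^\top U_j\preceq I$, we have $k\preceq\frac12\sum_i\lambda'_i\,g_i\otimes g_i$.

*Orthonormality.* We construct $b_i$ on $\mathcal X\times[0,1]$ by induction. Lyapunov's theorem gives a $\pm1$-valued function orthogonal to $b_1,\dots,b_{i-1}$. Approximate it in $L^2$ by a continuous function that is bounded by $1$ and equals $g_i(x)$ at $(x,0)$.

Restore orthogonality by subtracting a combination of the functions $t\,b_m(x,t)$, $m<i$. This is possible because the matrix $[\int t\,b_mb_{m'}]$ is positive definite, and it preserves the values at $t=0$. Then normalize. For a close enough approximation, $|b_i|\le\psi$ and $b_i(x,0)=\theta_ig_i(x)$ with $\theta_i^2\ge1/2$.

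Thus $k'=\sum_i\lambda_i'\,b_i\otimes b_i$ is an extended surrogate, which gives the first inequality in (3). For the second, truncate the expansion of $k'$, pass to the feature-space determinant, and apply Hadamard's inequality. The $i$th diagonal entry is at most $1+\psi^2T\lambda_i'/\tau$. Then let the truncation level tend to infinity.

*The lower bound on $\gamma_T(k)$.* Define

$$A_t=\Big(I+\tau^{-1}\sum_{i\le t}k_{x_i}\otimes k_{x_i}\Big)^{-1},\qquad\sigma_t^2(x)=\langle k_x,A_tk_x\rangle_{H_k}.$$

Choose $x_{t+1}$ to maximize the posterior variance $\sigma_t^2$, and call the maximum $s_t\le\bar k$. The chain rule for the determinant gives

$$\gamma_T(k)\ge\frac12\sum_{t=0}^{T-1}\log(1+s_t/\tau)\ge\frac1{2(\tau+\bar k)}\sum_{t=0}^{T-1}s_t.\tag{10}$$

We have $\operatorname{tr}(I-A_t)=\tau^{-1}\sum_{i\le t}\sigma_t^2(x_i)\le ts_t/\tau$. So the eigenvectors of $A_t$ with eigenvalues below $1/2$ span a space of dimension $D\le2ts_t/\tau$. Each $k_x$ is within squared distance $2s_t$ of this space, whence $\delta_D^*\le2s_t$.

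For each $j$, either $D\ge n_j/2$ or $\delta_D^*\ge w_j/2$. With the convention $\tau n_j/0=\infty$, this gives

$$s_t\ge\tfrac14\max_j\min\{w_j,\tau n_j/t\}\ge\tfrac1{16}\sum_j\min\{w_j,\tau n_j/t\}.$$

The last step sums two geometric series. Next,

$$n_j\log\Big(1+\frac{Tw_j}{\tau n_j}\Big)=\int_0^T\frac{w_j\,dt}{\tau+tw_j/n_j}\le\frac1\tau\sum_{t=0}^{T-1}\min\{w_j,\tau n_j/t\}.$$

Summing over $j$ and using (10), we obtain

$$\sum_jn_j\log\Big(1+\frac{Tw_j}{\tau n_j}\Big)\le32\Big(1+\frac{\bar k}\tau\Big)\gamma_T(k).$$

The last inequality in (3) now follows from (9) and the bound $\log(1+cz)\le c\log(1+z)$ for $c\ge1$. ∎

*Proof of Corollary 2.* The first two inequalities in (3) hold for every extended surrogate. Summing the series under either eigendecay profile gives the stated bound on $\gamma_T(k)$.

Conversely, the surrogate of Theorem 3 satisfies

$$i\,\log(1+T\lambda_i'/\tau)\le C'\gamma_T(k)\qquad\text{for all }i\text{ and }T,\tag{11}$$

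with $C'$ independent of $i$ and $T$. In the polynomial case, take $T=\lceil\tau/\lambda_i'\rceil$ to obtain $i=O((\lambda'_i)^{-1/\beta_p})$. In the exponential case, take $T=\lceil(\tau/\lambda_i')^2\rceil$ to obtain $i=O(\log^{1/\beta_e}(1/\lambda_i'))$. These are the required eigendecays. ∎
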